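# Modular Reactive Synthesis Beyond Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular synthesis solves the parts of a specification separately and then assembles the results. Finkbeiner, Geier, and Passing proved it sound and complete for conjunctions of subspecifications without common outputs. We extend their theorem to Boolean combinations of ω-regular subspecifications. First, we determine exactly for which propositional structures and patterns of shared inputs and outputs independent calls to a synthesis tool suffice on all instances. In every other case, no bounded amount of information about the parts determines realizability. Second, we overcome this barrier for parts with pairwise disjoint variables, by computing for each part a normal form that can replace it under any connective. As a consequence, if a read-once formula $F$ over arbitrary gates of bounded arity combines variable-disjoint LTL formulas of length at most $\lambda$, then synthesis takes time $|F|^{O(1)}\cdot 2^{2^{O(\lambda)}}$.

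## 1 Introduction

Reactive synthesis turns a temporal specification into an implementation that is correct against every environment. For LTL, its cost is doubly exponential, so much is gained when a specification can be solved in pieces. Finkbeiner, Geier, and Passing [8] identified a situation in which this is safe: the subspecifications form *independent sublanguages* and share only inputs. In other words, the specification is a conjunction whose conjuncts have no output in common. It is then realizable exactly if every conjunct is, and the local implementations can run side by side. With a separate argument, they also split certain assume-guarantee implications.

Other connectives behave differently. For an input $i$ and an output $o$, the formula $\Box\Diamond i\leftrightarrow\Box\Diamond o$ is realizable, while $\Diamond\Box i\leftrightarrow\Box\Diamond o$ is not. Yet a synthesis tool returns the same verdict for $\Box\Diamond i$ and $\Diamond\Box i$, and also for their negations. Thus, even for parts with disjoint variables, verdicts may be too coarse.

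In this paper, we first determine how far black-box synthesis of the parts can go. A *skeleton* fixes the propositional structure of a specification, its division into blocks, and the places where shared variables may occur. We give a finite criterion on skeletons that makes modular synthesis sound and complete (Theorem 3.3). It covers the conjunctions of [8] and their assume-guarantee theorem for a top-level implication, and it also permits shared outputs and nonmonotone connectives. The criterion is necessary as well: if it fails, realizability is not determined by any summaries of bounded size, computable or not.

We then show which information suffices for *all* connectives when the parts have disjoint variables. Every ω-regular game is equivalent to a game described by a list of words over $\{+,-\}$ (Theorem 4.6). When such games are combined by a Boolean gate, the lengths of the lists and words add, whereas the sizes of automata multiply. For read-once formulas over gates of bounded arity, this yields a sound and complete modular algorithm whose combination phase takes polynomial time (Theorem 5.3). Our results are theoretical, and we report no experiments.

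**Related Work:** Iannopollo et al. [11] search for independent sets of outputs with a model checker, and Oca et al. [13] make this search complete. As in [8], the resulting decompositions are conjunctions with disjoint outputs. Other compositional methods handle dependent conjuncts by combining safety games [6] or by using dominant strategies [7].

Amram et al. [2] solve separated GR($k$) games, in which each part concerns only inputs or only outputs. They label strongly connected components and then solve a weak game, an idea that we reuse in Lemma 5.2. Gelderie [9] composes strategies for reachability games on products of arenas. In our setting, each part is an arbitrary ω-regular two-player game.

For blocks consisting of single formulas, the first condition of our criterion is Lawrence's lopsidedness [12]. Chepoi and Maat [4] study such conditions in products of larger sets. Our contribution here is the connection to synthesis, not the combinatorial notion.

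Our normal forms are a two-player counterpart of Wagner's classification of ω-regular languages [17]. We compare games by alternating simulation [1,15] and use the argument of Wadge's lemma [16]. The words over $\{+,-\}$ and their order are borrowed from Conway's sign expansions [5]. The proofs also use an induction in the style of Zielonka [18] and latest appearance records [10].

## 2 Preliminaries

*Specifications.* A specification is an ω-regular language over $2^V$, where the finite set $V$ consists of inputs and outputs. In each step $0,1,\dots$, the environment sets the inputs and then the system sets the outputs. An *implementation* is a strategy of the system. It *realizes* the specification if all resulting words belong to it. A *counterstrategy* is a strategy of the environment all of whose resulting words violate the specification. Games on finite graphs with ω-regular winning conditions are determined [3], so every unrealizable specification has a counterstrategy.

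*Games.* An *arena* $A$ is a finite directed multigraph without dead ends. Each position belongs to the system or to the environment, and each edge joins positions of different owners. A *loop* is a nonempty strongly connected set of edges. The arena assigns a bit $\chi(L)$ to each loop $L$. The *outcome* of a play is the bit of the loop that it traverses infinitely often, and the system wins if this is $1$. A *game* $(A,p)$ is an arena with an initial position. A *subarena* is a subgraph without dead ends, with the inherited $\chi$. We identify a set of positions with the subgraph it induces.

For a Boolean function $g$ and games that start with the same player, $g(G_1,\dots,G_r)$ is their synchronous product. Its outcome is $g$ applied to the individual outcomes.

*Parameters.* We use three parameters, none of which increases in a subarena.

- The *index* $d(A)$ is the largest number of changes of $\chi$ along a chain of loops $L_0\subseteq L_1\subseteq\cdots$.
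- The *height* $h(A)$ is the largest length of a sequence of loops, pairwise without common positions, each reachable from the previous one.
- The *length* $\ell(A)$ is the largest number of positions on a simple path.

*From LTL to Games.* An LTL formula of length $\lambda$ translates into a deterministic parity automaton with $2^{2^{O(\lambda)}}$ states and $2^{O(\lambda)}$ priorities [14]. Splitting each transition into an input move and an output move gives a game whose index is less than the number of priorities. If $\varphi_1,\dots,\varphi_r$ have pairwise disjoint variables and games $G_1,\dots,G_r$, then $g(G_1,\dots,G_r)$ is a game for $g(\varphi_1,\dots,\varphi_r)$.

## 3 Modular Synthesis with Black-Box Tasks

In this section, we characterize the decompositions for which a synthesis tool can be used as a black box. We first fix what is known about a decomposition before its temporal parts are inspected.

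**Definition 3.1 (Skeleton).** A *skeleton* consists of

- disjoint finite sets $P_1,\dots,P_k$ of placeholders, called *blocks*,
- a propositional formula $B$ over the placeholders, and
- for each placeholder $x$, a finite set $Z(x)$ of *shared* inputs and outputs.

An *instance* $\varphi$ replaces each $x\in P_i$ by a specification $\varphi_x$ over $Z(x)$ and any number of inputs and outputs that are private to block $i$.

Let $C_i=2^{P_i}$ be the set of valuations of block $i$. We view $B$ as a subset of $C_1\times\dots\times C_k$, with complement $\overline B$. A *box* is a product of nonempty sets $T_i\subseteq C_i$, its *factors*. For $T\subseteq C_i$, the *task* $\varphi[T]$ states that the truth values of the specifications $\varphi_x$, $x\in P_i$, form a valuation in $T$.

We say that $T$ *mentions* a shared variable $z$ if membership in $T$ depends on some placeholder $x$ with $z\in Z(x)$. The task $\varphi[T]$ is a specification over the private variables of block $i$ and the shared variables that $T$ mentions.

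**Definition 3.2 (Tightness).** A skeleton is *tight* if the following hold.

- **(T1)** For every box $D$ and every partition of the blocks into $X$ and $Y$, writing $D=D_X\times D_Y$,
$$\forall y\in D_Y\ \exists x\in D_X.\ (x,y)\in B\quad\Longrightarrow\quad\exists x\in D_X\ \forall y\in D_Y.\ (x,y)\in B.$$
- **(T2)** No two factors of a maximal box in $B$ mention the same output.
- **(T3)** No two factors of a maximal box in $\overline B$ mention the same input.

Algorithm 1 performs modular synthesis for a tight skeleton. For a block with one placeholder $x$, the only nontrivial tasks are $\varphi_x$ and $\neg\varphi_x$.

> **Algorithm 1: Modular Synthesis for Tight Skeletons**
>
> 1. For each block $i$ and each $T\subseteq C_i$, run synthesis on $\varphi[T]$.
> 2. If all tasks $\varphi[T_i]$ of some maximal box $\prod_iT_i\subseteq B$ are realizable, return the parallel composition of their implementations.
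> 3. Otherwise, find a maximal box $\prod_iU_i\subseteq\overline B$ such that all $\varphi[C_i\setminus U_i]$ are unrealizable. Return the parallel composition of their counterstrategies.
>
> Variables that none of the composed strategies sets receive arbitrary values.

We also want to rule out other algorithms. A skeleton has *bounded summaries* if there are a finite set $S$ and maps $s_i$, assigning an element of $S$ to each tuple $(\varphi_x)_{x\in P_i}$, such that the $k$ assigned elements determine the realizability of every instance. The maps need not be computable.

**Theorem 3.3.** *For every skeleton, the following are equivalent.*

1. *The skeleton is tight.*
2. *On every instance, Algorithm 1 composes strategies that set pairwise disjoint sets of variables, and returns a correct implementation or counterstrategy.*
3. *The skeleton has bounded summaries.*

*If the skeleton is not tight, bounded summaries fail to exist already for LTL instances whose only temporal operator is $\bigcirc$.*

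The main step toward completeness is that one of the two players always has a box:

**Lemma 3.4.** *Let $B\subseteq\prod_iC_i$ satisfy (T1). For each $i$, let $\mathcal S_i,\mathcal E_i$ be families of nonempty subsets of $C_i$ such that every member of $\mathcal S_i$ meets every member of $\mathcal E_i$. Suppose that $T\in\mathcal S_i$ or $C_i\setminus T\in\mathcal E_i$ for all $T\subseteq C_i$. Then $B$ contains an $\mathcal S$-box, i.e., a box with factors in the $\mathcal S_i$, or $\overline B$ contains an $\mathcal E$-box.*

*Proof.* By contraposition, $\overline B$ also satisfies (T1), so the statement is symmetric. For nonempty $T\subseteq C_1$, let
$$B^T=\{y\mid (c,y)\in B\text{ for all }c\in T\}.$$
This set satisfies (T1): apply (T1) for $B$ with first factor $T$ and with the first block in $Y$.

We use induction on $k$, the case $k=0$ being trivial. Let $T$ be the set of all $c\in C_1$ such that $B^{\{c\}}$ contains an $\mathcal S$-box. By induction, the complement of $B^{\{c\}}$ contains an $\mathcal E$-box for all $c\notin T$. By symmetry, we may therefore assume $T\in\mathcal S_1$.

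If $B^T$ contains an $\mathcal S$-box, we are done. Otherwise, by induction, some $\mathcal E$-box $U$ is disjoint from $B^T$. Thus, for every $y\in U$, some $c\in T$ has $(c,y)\in\overline B$. By (T1) for $\overline B$, a single $c\in T$ works for all $y\in U$. But $B^{\{c\}}$ contains an $\mathcal S$-box, and every $\mathcal S$-box meets $U$, a contradiction. ∎

*Proof of Theorem 3.3.* (1)⇒(2). Let $\mathcal S_i$ consist of the sets $T$ for which the system can enforce $\varphi[T]$, and $\mathcal E_i$ of those for which the environment can. By determinacy, Lemma 3.4 applies. Both families are upward closed, so the resulting box can be enlarged to a maximal one. Hence step 2 or step 3 finds a box.

In step 2, the implementations set disjoint outputs by (T2). Their composition therefore enforces all $\varphi[T_i]$, and these imply $\varphi$. In step 3, the counterstrategies set disjoint inputs by (T3). Their composition enforces all $\varphi[U_i]$, and these imply $\neg\varphi$.

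(2)⇒(3). Summarize block $i$ by $\mathcal S_i$.

(3)⇒(1). A block can let a player *select* a valuation from a given nonempty set in step $m$: encode the choice by private variables of that player, and let each $\varphi_x$ be $\bigcirc^m$ applied to a propositional formula.

First, suppose that (T1) fails for $D,X,Y$. In the blocks of $X$, the system selects from the factors of $D$ in step $m$. In the blocks of $Y$, the environment does so in step $n$. The player who selects last wins, so this instance is realizable exactly if $m\ge n$. Some $m<m'$ give the same summaries for all blocks in $X$. The instances $(m,m')$ and $(m',m')$ then have equal summaries but different verdicts.

Next, suppose that the factors $T_i,T_j$ of a maximal box $\prod_lT_l\subseteq B$ mention the output $z$. Choose $a_i\in T_i$ and $a_i'\notin T_i$ that differ only in one placeholder $x$, where $z\in Z(x)$. Choose $a_j,a_j'$ likewise. Let $\theta_m$ state that $z$ first holds in step $m$. We define an instance $(m,n)$ as follows.

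- In block $i$, the environment selects in step $m+1$ either an element of $T_i$ or a *test*. A test yields $a_i$ if $\theta_m$ holds and $a_i'$ otherwise. Only $\varphi_x$ needs to contain $z$.
- Block $j$ is defined in the same way with $n$ in place of $m$.
- In every other block $l$, the environment selects from $T_l$ in step $m+1$.

If $m=n$, the system satisfies $\theta_m$ and wins. If $m\ne n$, then after step $\min(m,n)$ one of $\theta_m,\theta_n$ is known to fail, and no selection has been made yet. Say that $\theta_m$ fails. By maximality, $\overline B$ contains a point with coordinate $a_i'$ whose other coordinates lie in the factors $T_l$. The environment produces this point and wins.

Some $n\neq n'$ give the same summary for block $j$. The instances $(n,n)$ and $(n,n')$ then have equal summaries but different verdicts.

If (T3) fails, the same construction applies with the players exchanged and $\overline B$ in place of $B$. ∎

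Condition (T1) holds whenever $B$ is upward closed with respect to total preorders on the $C_i$, since $x$ can then be chosen with maximal coordinates. This gives the following examples.

*Conjunctions.* For $B=x_1\wedge\dots\wedge x_k$ with singleton blocks, (T2) forbids shared outputs and (T3) is void. This is the criterion of [8, Section 3]. Conversely, suppose that one input may occur in every placeholder. Then (T3) allows at most one proper factor in each maximal box of $\overline B$, so $B$ is a box or empty. Thus, conjunctions are the only tight skeletons when nothing is known about where the inputs occur.

*Assumptions.* Let $B=(a_1\wedge a_2)\to(g_1\wedge g_2)$ with blocks $\{a_i,g_i\}$, where the only shared variables are inputs of $g_1$ and $g_2$. Give a block rank $2$ for $\neg a_i$, rank $1$ for $a_i\wedge g_i$, and rank $0$ otherwise. Then $B$ says that the ranks sum to at least $2$. The maximal boxes of $\overline B$ are $(a_1\wedge\neg g_1)\times a_2$ and $a_1\times(a_2\wedge\neg g_2)$, so the skeleton is tight. Taking $a_i=\varphi_i$ and $g_i=\varphi_3\to\psi_i$ gives the theorem of [8, Section 5] on $(\varphi_1\wedge\varphi_2\wedge\varphi_3)\to(\psi_1\wedge\psi_2)$.

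*Shared Outputs.* Let $B=(x_1\wedge x_2)\vee(x_2\wedge x_3)\vee(x_3\wedge x_4)$ with singleton blocks. The maximal boxes of $\overline B$ constrain the pairs $\{1,3\}$, $\{2,3\}$, and $\{2,4\}$. Hence the pairs $\{1,2\}$ and $\{3,4\}$ may share inputs, the pairs $\{1,3\}$ and $\{2,4\}$ may share outputs, and the pair $\{1,4\}$ may share both.

## 4 Normal Forms for Subspecifications

The skeleton $x_1\leftrightarrow x_2$ violates (T1) even without shared variables. To handle it, we need an equivalence of games that every connective respects.

### 4.1 Simulation

Let $G$ and $H$ start with the same player. In the *simulation game*, Spoiler and Duplicator build a play in each of them.

- At an environment turn, Spoiler moves in $H$, and then Duplicator moves in $G$.
- At a system turn, Spoiler moves in $G$, and then Duplicator moves in $H$.

Duplicator wins if the two outcomes are *equal*. We write $G\preceq H$ if she has a winning strategy, and $G\equiv H$ if also $H\preceq G$. When the arena is clear, we write $q$ for $(A,q)$.

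Outcomes ignore finite prefixes. Hence a winning strategy only passes through pairs in $\preceq$, and Duplicator can win once she reaches such a pair. Exchanging the system and the environment reverses $\preceq$, so each statement below has a *dual*.

**Lemma 4.1.**

1. *The relation $\preceq$ is a preorder. If $G_i\preceq H_i$ for all $i$, then $g(G_1,\dots,G_r)\preceq g(H_1,\dots,H_r)$ for every Boolean function $g$.*
2. *If $G\preceq H$, a winning strategy of the system in $G$ yields one in $H$, and a winning strategy of the environment in $H$ yields one in $G$.*
3. *If $G\not\preceq H$, then $\neg H\preceq G$.*

*Proof.* Duplicator copies moves for reflexivity, chains two strategies for transitivity, and plays componentwise in products. For (2), the given strategy supplies Spoiler's moves for the respective player, and Duplicator translates them.

For (3), determinacy gives Spoiler a strategy that makes the outcomes differ. It plays the environment in $H$ and the system in $G$, moving first in each turn. Duplicator has the same roles in the game for $\neg H\preceq G$ and moves second, so she can use this strategy. ∎

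### 4.2 Basic Games

For $u\in\{+,-\}^*$ and a bit $b$, the *basic game* $\langle u,b\rangle$ has one position per player and registers $1,\dots,|u|$. Register $j$ belongs to the system if the $j$-th letter of $u$ is $+$, and to the environment otherwise. A move assigns $0$, $1$, or $\bot$ to each register of the moving player. A register *converges* if it eventually always holds the same bit. The outcome is the limit of the first converging register, or $b$ if none converges. A basic game starts with whichever player the context requires.

For instance, $\langle\varepsilon,b\rangle$ has constant outcome $b$, the game of $\Box\Diamond o$ is equivalent to $\langle+,1\rangle$, and that of $\Diamond\Box i$ to $\langle-,0\rangle$. Exchanging the bits shows $\neg\langle u,b\rangle\equiv\langle u,1-b\rangle$. The index of $\langle u,b\rangle$ is at most $|u|$, since the first register holding a constant bit can only move to the right as a loop grows.

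We order words linearly by $w{-}v<w<w{+}v'$ for all $w,v,v'$. This is the in-order of the binary tree, and it describes simulation between basic games:

**Lemma 4.2.** *If $u<v$, then $\langle u,b\rangle\preceq\langle v,c\rangle$ for all bits $b,c$. Moreover, $\langle u,b\rangle\not\preceq\langle u,1-b\rangle$.*

*Proof.* To show $\langle w,b\rangle\preceq\langle w{+}v,c\rangle$, Duplicator copies the first $|w|$ registers and holds register $|w|+1$ at $b$. The dual statement and transitivity give the first claim.

For the second claim, Spoiler repeats in each of his registers what Duplicator wrote into the corresponding register of the other game, one round later and with $0$ and $1$ exchanged. The outcomes then differ. ∎

Together with Lemma 4.1, we obtain for every game $G$:
$$\text{exactly one of }\ G\preceq\langle u,b\rangle\ \text{ and }\ \langle u,1-b\rangle\preceq G\ \text{ holds.}\tag{1}$$

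We call $G$ *above* $u$ if $\langle u,b\rangle\preceq G$ for both bits $b$, and *below* $u$ in the dual case. By (1), $G$ is not above $u$ exactly if $G\preceq\langle u,b\rangle$ for some $b$. By Lemma 4.2, a game that is neither above nor below $u$ is equivalent to some $\langle u,b\rangle$.

Since a basic game $\alpha$ has only one position per player, we also have the following closure property.

**(C)** From a position $q\succeq\alpha$, all environment moves lead to positions $\succeq\alpha$, and so do the system moves of a winning Duplicator. Dually, from $q\preceq\alpha$, all system moves and the environment moves of a winning Duplicator lead to positions $\preceq\alpha$.

The key lemma says that the index of an arena limits the length of the words that matter:

**Lemma 4.3.** *Let $(A,p)\preceq\langle u,b\rangle$ and $|u|>d(A)$. Then some position $q$ reachable from $p$ satisfies $(A,q)\preceq\langle v,c\rangle$ for a bit $c$ and a word $v$ such that $v+$ is a prefix of $u$.*

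*Proof.* We first show, without assuming anything about $|u|$:

(∗) Either the conclusion holds, or there is a reachable loop $L$ with $\chi(L)=b$ such that $(A,q)\preceq(L,q)\preceq\langle u,b\rangle$ for all positions $q$ of $L$.

Fix a winning strategy of Duplicator. For a history $\eta$ consistent with it, let $E(\eta)$ be the set of edges, in both arenas, that occur in consistent continuations of $\eta$. Choose $\eta$ with $E(\eta)$ minimal. All consistent extensions of $\eta$ have the same set, so some consistent play takes exactly these edges infinitely often.

The edges of $A$ in $E(\eta)$ thus form a loop $L$. As Spoiler makes the system moves in $A$, this loop contains all edges leaving its system positions. Copying moves gives $(A,q)\preceq(L,q)$. Continuing the fixed strategy from an extension of $\eta$ that ends in $q$ gives $(L,q)\preceq\langle u,b\rangle$.

All moves of Spoiler in the basic game belong to $E(\eta)$, so no environment register converges in the chosen play. If no system register converges either, then $\chi(L)=b$. Otherwise, the strategy holds some system register $j$ at a bit $c$ in all continuations of $\eta$. Let $v$ consist of the first $j-1$ letters of $u$. The registers after $j$ are irrelevant, so the strategy also proves $(L,q)\preceq\langle v,c\rangle$. This shows (∗).

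We now prove the lemma and its dual by induction on $|u|$. The case $|u|=0$ is vacuous. By (∗), it suffices to find the required position in the arena $L$. Write $u=y\sigma$ with $\sigma\in\{+,-\}$, so that $d(L)\le|y|$. We claim:

(∗∗) If some position of $L$ is $\preceq\langle y,1-b\rangle$, then some position of $L$ is $\preceq\langle v,c\rangle$ for a bit $c$ and a prefix $v+$ of $y$.

Indeed, (∗) for $y$ yields either this conclusion or a loop $L'\subseteq L$ with $\chi(L')=1-b$ and $(L,q)\preceq(L',q)$ for all its positions. In the latter case, every chain of loops in $L'$ can be extended by $L'$ and $L$. Hence $d(L')<d(L)\le|y|$, and the induction hypothesis applies to $L'$ and $y$. This proves (∗∗), and its dual follows in the same way.

If $\sigma=-$, then $\langle u,b\rangle\preceq\langle y,1-b\rangle$, and (∗∗) finishes the proof.

Let $\sigma=+$ and let $q$ be a position of $L$. If $q\preceq\langle y,b\rangle$, take $v=y$. Otherwise, $\langle y,1-b\rangle\preceq q$ by (1). The dual of (∗∗) gives a position $q'$ of $L$ and a prefix $v-$ of $y$ with
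$$\langle v,c\rangle\preceq q'\preceq\langle u,b\rangle\preceq\langle v,1-c\rangle.$$
This contradicts Lemma 4.2. ∎

Consequently, a game can be confined to the positions between two basic games with long words:

**Lemma 4.4.** *Let $\alpha\preceq(A,p)\preceq\beta$ for basic games $\alpha,\beta$, and let $M=\{q\mid\alpha\preceq(A,q)\preceq\beta\}$. Then $M$ is a subarena, and $\alpha\preceq(M,q)\preceq\beta$ for all $q\in M$. If the words of $\alpha$ and $\beta$ are longer than $d(A)$, then $(A,p)\equiv(M,p)$.*

*Proof.* Consider Duplicator's strategy for $\alpha\preceq(A,q)$. By (C), its system moves from $M$ preserve both inequalities and thus stay in $M$. Dually, the environment moves of her strategy for $(A,q)\preceq\beta$ stay in $M$. This proves the first assertion.

Next, no position of $A$ is equivalent to a game $\langle z,b\rangle$ with $|z|>d(A)$. Otherwise, the first assertion gives a subarena in which all positions are equivalent to $\langle z,b\rangle$. By Lemmas 4.3 and 4.2, one of them is $\preceq\langle z,1-b\rangle$, which is impossible. Hence every position is above or below $z$.

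To show $(M,p)\preceq(A,p)$, Duplicator copies moves until an environment move in $A$ leads to some $q'\notin M$. By (C), $\alpha\preceq q'$, so $q'\not\preceq\beta$. Thus $q'$ is above the word of $\beta$. Duplicator moves to any $q''\in M$ and wins, since $(M,q'')\preceq\beta\preceq(A,q')$. The other direction is dual. ∎

### 4.3 List Games

Basic games describe behavior in the limit. We add two constructions for irrevocable decisions.

The game $[+,u]G$ is played like $G$. However, at each of its turns in $G$, the system may instead *jump* for good to $\langle u,0\rangle$ or to $\langle u,1\rangle$. In $[-,u]G$, the environment has this option. We call $[\pm,u]$ a *switch*. Switches preserve $\preceq$, since Duplicator can answer a jump by the same jump and then copy moves.

The game $\langle u\,@\,t\rangle$ with *deadline* $t$ begins with $t$ idle moves. The player whose turn comes next must jump to $\langle u,0\rangle$ or to $\langle u,1\rangle$.

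A *list game* has the form $[\sigma_1,u_1]\cdots[\sigma_m,u_m]\,T$, where $T$ is $\langle u,b\rangle$ or $\langle u\,@\,t\rangle$. In the first case, we count its deadline as $0$. After a jump by switch $j$, exactly the switches $1,\dots,j-1$ remain available. For example, $\Diamond o$ corresponds to $[+,\varepsilon]\langle\varepsilon,0\rangle$, and $\bigcirc^no$ to $\langle\varepsilon\,@\,2n+1\rangle$.

From a game above $u$, we can split off one switch or read off a deadline:

**Lemma 4.5.** *Let $W$ be the set of positions of an arena $M$ that are above $u$, and let $p\in W$. Let $K$ be the set of positions from which the system can keep the play in $W$ forever.*

1. *If $p\in K$, then $(M,p)\equiv[+,u](K,p)$.*
2. *If $p\notin K$, then $(M,p)\equiv\langle u\,@\,t\rangle$ for some $t<\ell(M)$.*

*Proof.* By (C), only a system move can leave $W$. The set $K$ is a subarena that environment moves cannot leave. From outside $K$, the environment can force the play out of $W$.

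(1) To show $[+,u](K,p)\preceq(M,p)$, Duplicator copies moves. If Spoiler jumps to $\langle u,b\rangle$, she moves within $K$. She is then above $u$ and wins.

For the converse, she copies moves until Spoiler leaves $K$. She then forces the play in $M$ out of $W$, moving arbitrarily within $K$ in the other game. Spoiler's move out of $W$ leads to some $q\preceq\langle u,b\rangle$, and she answers by jumping to $\langle u,b\rangle$.

(2) Let $t$ be the largest number such that the system can stay in $W$ during the first $t$ moves. The environment's attractor strategy repeats no position before $W$ is left, so $t<\ell(M)$. By maximality of $t$, move $t+1$ belongs to the system, and the environment can force the play out of $W$ within $t+1$ moves.

To show $\langle u\,@\,t\rangle\preceq(M,p)$, Duplicator stays in $W$ for $t$ moves. When Spoiler jumps to $\langle u,b\rangle$, she moves to a position $\succeq\langle u,b\rangle$, which exists by (C).

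For the converse, she forces a position $\preceq\langle u,b\rangle$, for some $b$, within $t+1$ moves. She maintains this inequality by (C) and jumps to $\langle u,b\rangle$ in move $t+1$. ∎

A *comparison* decides whether $(A',q)\preceq\gamma$, or whether $\gamma\preceq(A',q)$, for an induced subarena $A'$ and a basic game $\gamma$. In the positive case, it returns a strategy for Duplicator.

**Theorem 4.6.** *Let $(A,p)$ be a game with $n$ positions and let $d\ge d(A)$. Then $(A,p)$ is equivalent to a list game with at most $h(A)-1$ switches, words of length at most $d$, and deadline less than $\ell(A)$.*

*The list game and both simulations are obtained from a number of attractor computations and comparisons that is polynomial in $n$ and $d$. All comparisons use words of length at most $d+1$.*

*Proof.* We use induction on $h(A)$. In increasing order, the words of length at most $d+1$ form a sequence
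$$z_0<u_1<z_1<\dots<u_N<z_N,$$
where the $z_i$ have length $d+1$ and the $u_i$ are shorter.

Since $z_0$ contains no $+$, Lemma 4.3 gives $p\not\preceq\langle z_0,0\rangle$. Its dual and (1) give $p\preceq\langle z_N,0\rangle$. Binary search finds, with at most $d+1$ comparisons, an $i$ such that $p\not\preceq\langle z_{i-1},0\rangle$ and $p\preceq\langle z_i,0\rangle$. By (1),
$$\langle z_{i-1},1\rangle\preceq p\preceq\langle z_i,0\rangle.$$
Let $M$ be the subarena of Lemma 4.4 for these bounds, so that $(A,p)\equiv(M,p)$. Put $u=u_i$.

If $(M,p)\equiv\langle u,b\rangle$ for some $b$, we are done. Otherwise, by duality, assume that $(M,p)$ is above $u$. In case (2) of Lemma 4.5, we are done as well. In case (1), we have $(A,p)\equiv[+,u](K,p)$. Since switches preserve equivalence, it remains to prove $h(K)<h(M)$.

All positions of $M$ are $\preceq\langle z_i,0\rangle$. By Lemma 4.3, each of them reaches a position $\preceq\langle v,c\rangle$ with $|v|\le d$ and $v<z_i$. Then $v\le u$, so this position is $\preceq\langle u,c\rangle$. By (C), every such position has a successor of the same kind. Thus every position of $M$ reaches a loop none of whose positions is above $u$. This loop is disjoint from $K$. Hence every sequence of loops in the definition of $h(K)$ can be extended in $M$.

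There are at most $n$ rounds of this recursion. Each performs the binary search, $O(n)$ further comparisons, and one attractor computation. ∎

By Lemma 4.1, *every* Boolean combination of variable-disjoint specifications is equirealizable to the same combination of their list games, and strategies transfer between the two.

## 5 Modular Synthesis with Normal Forms

We now show that a bounded number of list games can be combined in polynomial time. The *size* of a list game is the sum of its number of switches, the lengths of its words, and its deadline. Its arena has few positions, but exponentially many edges, so we never list the edges. We call a strategy *small* if a sequential circuit for it can be constructed in polynomial time.

We begin with games that consist of registers only:

**Lemma 5.1.** *Fix $s$. Distribute the registers of $s$ basic games arbitrarily among two players. Let every register be set once per round, in a fixed order, and let a Boolean function of the $s$ outcomes determine the winner. Then the winner is independent of the order, can be computed in polynomial time, and has a small winning strategy.*

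*Proof.* Consider the following finite game. A configuration records, for each basic game, an initial segment of its registers and a bit. Initially, all registers are present and the bits are the default outcomes.

The player who would lose with the current bits must move. This player picks one of their own remaining registers and a bit $c$. The move deletes this register and all later ones of its basic game, and changes the bit of that game to $c$. A player who must move but cannot loses.

The game is acyclic and has polynomially many configurations. We solve it by backward induction. Let $Q$ be the winner, with a fixed positional strategy. We show that $Q$ wins the infinite game.

Let $\pi$ be a sequence of distinct registers of the opponent, each with a bit. Run the finite game with $Q$ following her strategy. Whenever the opponent must move, take the next entry of $\pi$, skipping deleted registers, and stop if no entry is left. Since $Q$ never gets stuck, the final bits favor her. Call the set of her moves the *response* to $\pi$. Extending $\pi$ can only enlarge the response.

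In the infinite game, $Q$ maintains a list of the opponent's registers. A register is *quiet* if its last two values are the same bit. In each round, she proceeds as follows.

1. She lets $\pi$ be the longest prefix of the list that consists of quiet registers, together with their bits.
2. She writes the response to $\pi$ into her registers, and $\bot$ into all her other registers.
3. She moves all registers that are not quiet to the end of the list.

Eventually, the converging registers of the opponent form a fixed prefix of the list. Let $\pi^*$ be this prefix with the limit bits. From some point on, $\pi$ always extends $\pi^*$. Moreover, $\pi=\pi^*$ infinitely often, since the register following this prefix, if there is one, stays in place until it fails to be quiet. Hence exactly those registers of $Q$ converge that occur in the response to $\pi^*$, and they converge to the bits of that response.

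Thus, in the run for $\pi^*$, all picked registers converge, and every other converging register comes after a picked one. In each basic game, the first converging register is therefore the last one picked. If none was picked, then none converges. The outcomes are consequently the final bits of the run, and $Q$ wins.

The strategy uses polynomial memory and polynomial time per round, so it is small. ∎

This suffices to evaluate a gate, and the parameters of the result grow only additively:

**Lemma 5.2.** *Fix $r$, and let $g$ be a Boolean function of arity $r$. Let $N_i$ be a list game with $m_i$ switches, words of length at most $d_i$, and deadline $t_i$, for $1\le i\le r$. In polynomial time, one can compute a list game $N\equiv g(N_1,\dots,N_r)$ together with small simulations in both directions. The game $N$ has*

- *at most $\sum_im_i$ switches,*
- *words of length at most $\sum_id_i$, and*
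- *deadline at most $\max_it_i+2\sum_im_i+2$.*

*Proof.* Let $A$ be the product arena. It has polynomially many positions. A change of $\chi$ along a chain of loops requires a change in some factor, so $d(A)\le\sum_id_i$.

Every loop of a list game lies in one basic game. Hence every strongly connected component of $A$ that contains a loop is a product of basic games. It has two positions, and all its loops visit both. Going from one such component to another uses a switch, and a path uses at most $m_i$ switches in factor $i$. Therefore
$$h(A)\le\sum_im_i+1,\qquad \ell(A)\le\big(\max_it_i+1\big)+2\Big(\sum_im_i+1\Big).$$
Theorem 4.6 now gives the stated bounds.

Consider a comparison between an induced subarena $A'$ and a basic game $\gamma$. Confined to a two-position component of $A'$, the simulation game is a game of Lemma 5.1 with $s=r+1$. Label each such component with its winner.

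On the graph of positions of $A'$, let Spoiler and Duplicator make the moves that they make in the simulation game. A play is won by the player named in the label of the component in which it ends up. This is a weak game, so attractor computations solve it in polynomial time with positional strategies.

The winner of the weak game also wins the simulation game. This player chooses successor positions by the positional strategy. In components with the player's own label, the registers are set by the strategy of Lemma 5.1, restarted on entry. The play eventually stays in such a component. Thus comparisons take polynomial time and yield small strategies.

Finally, each simulation of Theorem 4.6 chains polynomially many strategies from Lemmas 4.4 and 4.5, lifted through switches. Each of these copies moves, follows positional strategies, or hands over to the strategies of comparisons. The chain is therefore small. ∎

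A *read-once formula* $F$ is a tree of Boolean gates in which each argument labels exactly one leaf. Algorithm 2 evaluates such a formula on list games.

> **Algorithm 2: Modular Synthesis with Normal Forms**
>
> 1. For each $\varphi_i$ separately, compute a list game and simulations by Theorem 4.6.
> 2. From the leaves of $F$ to its root, combine the list games by Lemma 5.2.
> 3. Solve the list game at the root.
> 4. Return its winner's strategy, transferred to the leaves through the simulations.

**Theorem 5.3.** *Fix $r$. Let $F$ be a read-once formula over arbitrary Boolean gates of arity at most $r$. Let $\varphi_1,\dots,\varphi_k$ be LTL formulas of length at most $\lambda$ with pairwise disjoint variables. Algorithm 2 returns a sequential circuit that realizes $F(\varphi_1,\dots,\varphi_k)$ if this formula is realizable, and a circuit for a counterstrategy otherwise.*

*Step 1 takes time $2^{2^{O(|\varphi_i|)}}$ for each $i$. The other steps take time polynomial in $|F|$ and the size of the results of step 1. In particular, the total time is $|F|^{O(1)}\cdot2^{2^{O(\lambda)}}$.*

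*Proof.* Let the game $G_i$ of $\varphi_i$ have size $n$ and $d$ priorities. A comparison for $G_i$ is a game of size $n^{O(1)}2^{O(d)}$. Its winner depends only on which of $O(d)$ priorities and register values occur infinitely often. With latest appearance records [10], it becomes a parity game with $O(d)$ priorities, which can be solved, including a strategy, in time $(2^dn)^{O(d^2)}$ [18]. Since $n=2^{2^{O(|\varphi_i|)}}$ and $d=2^{O(|\varphi_i|)}$, this proves the bound for step 1.

Let $m$ be the total number of switches at the leaves, $e$ the sum of their maximal word lengths, and $t$ their largest deadline. Since $F$ is a tree, Lemma 5.2 shows inductively that each list game in step 2 has at most $m$ switches, words of length at most $e$, and deadline at most $t+|F|(2m+2)$. Hence step 2 takes polynomial time.

By Lemma 4.1, the game $N$ at the root is equivalent to $F(G_1,\dots,G_k)$. As the variables are disjoint, the latter is a game for the whole specification. By (1), either $\langle\varepsilon,1\rangle\preceq N$ or $N\preceq\langle\varepsilon,0\rangle$. The comparisons from the proof of Lemma 5.2 decide which is the case. Duplicator's small strategy is a winning strategy in $N$ for the system in the first case, and for the environment in the second.

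Lemma 4.1 transfers this strategy to $F(G_1,\dots,G_k)$. The resulting circuit contains one simulation for each node of $F$. The opponent's moves are translated from the leaves to the root, and the winner's moves from the root to the leaves. Its size is polynomial in the total size of these simulations and the strategy at the root. ∎

Unless $\mathrm P=\mathrm{NP}$, this time bound cannot hold for all $F$ once repeated arguments, shared outputs, or shared inputs are allowed. Already when each $\varphi_i$ is a single variable, the first two relaxations encode propositional satisfiability and the third encodes validity. Sharing remains possible at the top level of a specification, as far as Theorem 3.3 permits: Algorithm 1 may hand any of its tasks that has the form of Theorem 5.3 to Algorithm 2.

## 6 Conclusion

We have extended the modular synthesis theorem of Finkbeiner, Geier, and Passing from conjunctions with disjoint outputs to all tight skeletons, and shown that no other skeleton admits bounded summaries. For variable-disjoint subspecifications, list games provide summaries that work for every connective, and they can be combined in polynomial time along read-once formulas of bounded arity. It remains open whether similar normal forms exist for blocks with more than two outcomes, where the argument for Lemma 4.1(3) is not available. An evaluation of both algorithms on synthesis benchmarks is also left for future work.
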